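# Independent Edge Blocking Matches Any Correlated Defense with a Subpolynomial Budget Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the edge blocking game on an attack graph, every edge has a failure rate, a defender blocks a random set of edges, and an attacker picks the path most likely to succeed. A general mixed strategy may correlate its blocks arbitrarily. The model of Guo, Ward, Neumann, Neumann and Nguyen evaluates the blocks as if they were independent. We bound the budget that this restriction wastes.

On every directed $n$-node attack graph, with arbitrary failure rates, any correlated defense is matched by an independent defense whose budget is larger by a factor $2^{O(\sqrt{\log n\log\log n})}$. The attacker's success rate does not increase at all. For every fixed tree width of at least two, the worst-case factor is $\Theta(\log n)$.

We also give polynomial-time algorithms that match the optimal correlated success rate. Their budget factors are $O(\log n)$ for fixed tree width, and $O(n^\varepsilon\log|I|)$ in general, where $\varepsilon>0$ is any constant and $|I|$ is the input length.

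## 1 Introduction

An Active Directory attack graph records how control of one account or computer leads to control of another. The attacker moves from an entry node to the Domain Admin (DA), and each step may fail. Guo et al. [1] ask how a defender with a limited budget should block edges, either deterministically or at random.

They describe a mixed strategy as a distribution over edge sets. Their objective, however, multiplies one probability per edge, which treats the blocks as independent. This is what gives their optimization model polynomial size. Without independence, both players have exponentially many pure strategies, and the marginal blocking probabilities do not determine the payoff. We ask: *how much extra budget makes independent blocking as good as the best correlated defense?*

If the correlated defense holds the attacker to success rate $v$, scaling its marginals gives a factor $1+\ln(1/v)$. This is satisfactory for moderate $v$. A larger budget can make $v$ exponentially small, and the factor then becomes polynomial in $n$, even at tree width two. Our bounds depend on neither $v$ nor the failure rates.

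We first show that a factor $\Omega(\log n)$ is necessary at tree width two (Theorem 1). We then give two conversions from correlated to independent blocking.

The first exploits tree-likeness and loses a factor $O(w^3\log(2w)\log n)$ at tree width $w$ (Theorem 2). It is therefore tight for fixed $w\ge2$. We show that an attacker can guess a good route unless that route repeatedly crosses bottlenecks, and bottlenecks are cheap to block independently.

The second applies to all directed graphs and loses a factor $n^{o(1)}$ (Theorem 3). This is the main result. We treat the paths to a node as assets and take a log-optimal portfolio of them. This summarizes a correlated defense by one random number per node. A recursive rounding then converts these numbers into blocking probabilities.

Both conversions lead to polynomial-time algorithms (Theorem 4). Their exponents are large, and we make no claim of practical scalability. Whether a polylogarithmic factor suffices on all graphs remains open.

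## 2 Related Research

Guo et al. [1] proved that pure and independent blocking are NP-hard. They gave a tree decomposition based dynamic program for pure blocking and mixed-integer programs for both versions. They did not compare independent with correlated blocking. Pure blocking is closely related to length-bounded cut, for which see [2] for approximation, [3] for hardness and [4] for tree width.

Washburn and Wood [5] solved basic path interdiction games by network flows. Jain et al. [6] gave a double oracle method for correlated defenses, without a polynomial bound on its running time. Matuschke [7] showed that the related randomized network interdiction problem is $\mathrm{P}^{\mathrm{NP}[\log]}$-hard.

The closest structural results are by Dahan, Amin and Jaillet [8] and Matuschke [9]. They show that marginals suffice when the required probability of hitting a path is an affine function of that path. For general requirements, [9] achieves a $1-1/e$ fraction of each hitting probability. Failure rates give non-affine requirements, and approximating a hitting probability does not control a small survival probability. We know of no earlier subpolynomial budget factor that is independent of $v$.

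We borrow several tools: the optimality inequality for log-optimal portfolios [10], ball growing [11], the local distributions of Sherali and Adams [12], and the standard reweighting of lengths by shortest-path potentials.

## 3 Formal Model Description

The attack graph $G=(V,E)$ is a simple directed graph on $n$ nodes. We write $t$ for DA. A source $s$ is joined to all entry nodes by unblockable edges that never fail, which raises the tree width by at most one. The blockable edges form a set $E_b$, and the budget $b$ is a positive integer.

An edge with failure rate $f(e)<1$ has length $\ell(e)=-\ln(1-f(e))$. Paths are simple, and an *attack path* runs from $s$ to $t$. Any function on edges is extended to paths by summation.

A **correlated defense** is a distribution $\mu$ over sets $S\subseteq E_b$. Its cost is $\mathbb E|S|$, and the attacker's success rate is
$$\max_P\ e^{-\ell(P)}\Pr[S\cap P=\emptyset],$$
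where $P$ ranges over attack paths. An **independent defense** blocks each edge independently with probability $B(e)$. Its cost is $\sum_eB(e)$, and its success rate is $\max_P\prod_{e\in P}(1-f(e))(1-B(e))$, as in [1].

Let $\mathrm{COR}(b)$ and $\mathrm{IND}(b)$ be the least success rates at cost at most $b$. Clearly $\mathrm{COR}(b)\le\mathrm{IND}(b)$.

Our results also hold if the budget must be respected in every realization. On the correlated side this only restricts the defender. On the independent side, Srinivasan's rounding [13] samples at most $\lceil\sum_e B(e)\rceil$ edges and misses each set $P$ with probability at most $\prod_{e\in P}(1-B(e))$.

**Penalties.** A *penalty* is a function $\beta:E\to[0,\infty]$ that vanishes outside $E_b$. Its cost is $\sum_e\min\{1,\beta(e)\}$, which is subadditive. It *reaches* $L$ if $\ell(P)+\beta(P)\ge L$ for every attack path. In that case $B=\min\{1,\beta\}$ is an independent defense of the same cost with success rate at most $e^{-L}$.

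We call $(G,\ell)$ **$(b,L)$-defensible** if some correlated defense of cost at most $b$ satisfies
$$\Pr[S\cap P=\emptyset]\le e^{\ell(P)-L}\qquad\text{for every attack path }P.\tag{1}$$
This property survives deleting edges, increasing lengths and decreasing $L$.

If $\mathrm{COR}(b)=0$, some set of at most $b$ blockable edges meets every attack path, so $\mathrm{IND}(b)=0$. It therefore suffices to find a cheap penalty reaching $L$ whenever the instance is $(b,L)$-defensible with $L$ finite. The elementary scaling bound takes the following form.

**Lemma 1.** *Suppose $(G,\ell)$ is $(b,L)$-defensible and every attack path has length at least $L-\gamma$, where $\gamma\ge0$. Then some penalty with $\sum_e\beta(e)\le(1+\gamma)b$ reaches $L$.*

Our first theorem shows that correlation has real value.

**Theorem 1.** *For every odd $n\ge3$, there is an $n$-node attack graph of tree width two on which $\mathrm{IND}(b')\le\mathrm{COR}(1)$ requires $b'\ge\frac12\log_2(n-1)$.*

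All proofs are in the appendix.

## 4 Tree Decomposition based Conversion

**Theorem 2.** *If the underlying undirected graph has tree width $w\ge1$, then $\mathrm{IND}(\alpha b)\le\mathrm{COR}(b)$ for some $\alpha=O(w^3\log(2w)\log n)$.*

Such a graph has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$ [14]. Add $s$ and $t$ to every bag, so that bags have size at most $q=3w+5$. Assign each edge to one bag containing its ends. Let $E_X$ be the set of edges assigned within the subtree of bag $X$. An *$X$-path* is a nonempty path in $E_X$ with both ends in $X$.

**Spread distributions and covers.** A distribution over paths is *$k$-spread* if it uses each blockable edge with probability at most $1/k$. For $u,v\in X$ and $k>0$, let $\theta(X,u,v,k)$ be the least $\theta$ such that the $X$-paths from $u$ to $v$ of length at most $\theta$ support a $k$-spread distribution. Fix one such distribution $\nu(X,u,v,k)$. If none exists, put $\theta=\infty$.

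The paths of length strictly below $\theta$ support no $k$-spread distribution. By the minimax theorem, there are nonnegative weights $\chi_{X,u,v,k}$ on $E_b$, of total at most $k$, that give each of these paths weight at least $1$.

**The defender's penalty.** Let $S\subseteq E_b$ have size at most $2b$. At the root, let $k_X$ be the least power of two that is at least $4b$. For a child $Y$ of $X$, let $k_Y$ be the least power of two, possibly fractional, that is at least
$$\max\{2|S\cap E_Y|,\ k_X/4\}.$$
Thus $k_Y\in\{k_X/4,k_X/2,k_X\}$. Put $\kappa=q\ln(28q)$ and
$$\beta_X=\kappa\sum_{Y\text{ in the subtree of }X}\ \sum_{u,v\in Y}\chi_{Y,u,v,k_Y}.$$
The penalty $\beta^S$ is infinite on $S$ and equals $\beta_{\mathrm{root}}$ elsewhere.

**The attacker's guess.** The random procedure $\mathrm{Walk}(X,u,v,k)$ does not depend on $S$. It takes each of two branches with probability $1/2$.

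- It outputs a sample from $\nu(X,u,v,k)$.
- It picks a uniformly random sequence of at most $q-1$ steps, starting from $u$. A step names the next vertex of $X$ and a way to reach it: the direct edge, or an independent recursive call on a child with parameter $k/4$, $k/2$ or $k$. It outputs the concatenation.

There are at most $(7q)^q$ sequences. The procedure fails if a choice is undefined or the result does not end at $v$.

Let $\mathrm{val}_S(X,u,v)$ be the expectation of $e^{-\ell(W)}\mathbf 1[W\cap S=\emptyset]$ for $W=\mathrm{Walk}(X,u,v,k_X)$, with failure counted as zero.

**Lemma 2.** *For every $X$-path $P$ from $u$ to $v$ that avoids $S$,*
$$\mathrm{val}_S(X,u,v)\ge\tfrac14\,e^{-\ell(P)-\beta_X(P)}.$$

So an attacker who cannot see $S$ does nearly as well as one who sees it but pays $\beta^S$. Since the correlated defense defeats the first attacker, some $\beta^S$ nearly defeats the second.

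## 5 Conversion for General Attack Graphs

**Theorem 3.** *There is a function $\alpha(n)=2^{O(\sqrt{\log n\log\log n})}$ such that, for every $n$-node attack graph, all failure rates and every budget $b$,*
$$\mathrm{IND}(\alpha(n)\,b)\le\mathrm{COR}(b).$$

Fix an integer $d\ge1$, which will bound the recursion depth. Let $K$ be the least power of two with $K^d>2n$. Let $\lambda$ be the least power of two that is at least $\max\{32,4\log_2(4n)\}$. Set
$$\Lambda=16\lambda^2,\quad \Gamma=128\Lambda,\quad M=K\Gamma^d,\quad \eta=d\lambda+2,\quad \tau=2^{-d\lambda},\quad L_0=\Gamma K\eta.$$
Since $K\le2(2n)^{1/d}\le4n$, the integer $J=\log_2(\Gamma K)$ is at most $\lambda$.

### 5.1 Summarizing a correlated defense

An *$r$-local labeling* gives a joint distribution of labels for every set of at most $r$ nodes, and these distributions agree on overlaps. Probabilities and expectations involving at most $r$ nodes are then well defined.

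**Definition 1 (Profile).** For a positive integer $L$, an *$L$-profile* consists of:

- numbers $z(e)\ge0$, zero outside $E_b$, with $\sum_ez(e)\le b$;
- a $(d+2)$-local labeling $x$ of $V$ with labels in $\{0,\dots,L\}$.

We require $\mathbb Ex_t-\mathbb Ex_s\ge L/2$. We also require, for all nodes $u,v$ and every path $P$ from $u$ to $v$,
$$\Pr[x_v-x_u>\ell(P)+\eta]\le z(P)+\tau.\tag{2}$$

**Lemma 3.** *If $L\ge4$ is an integer and $(G,\ell)$ is $(b,L)$-defensible, then an $L$-profile exists. It even satisfies (2) with $\eta-1$ in place of $\eta$.*

Distances in $G-S$ would not serve as labels, because every realization $S$ may leave a short path that the attacker cannot guess. Our labels also charge for this guessing. It is essential that the error $\eta$ is paid once per path rather than once per edge.

### 5.2 Rounding a profile

**Lemma 4.** *From an $L$-profile with $L\ge L_0$, one can construct a penalty of cost $K^3\lambda^{O(d)}b$ that reaches $L/M$. For fixed $d$, the construction takes time polynomial in the size of the profile.*

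Give each node the weight
$$\omega(v)=b/n+\sum_{e\text{ leaving }v}z(e),$$
so that $\omega(V)\le2b$.

A *task* $(U,y,R,g,h)$ has a nonempty node set $U$ and a local labeling $y$ of $U$ whose labels lie in an interval of length $R$. Write $\bar y_v=\mathbb Ey_v$. The *gain* of a path from $u$ to $v$ is $\bar y_v-\bar y_u$. The task's goal is that every path inside $U$ with gain at least $g$ has penalized length at least $h$.

We start with $\beta=0$ and the task $(V,x,L,L/2,L/M)$.

**Base case.** If $R<\Gamma KL_0$, add $(2hR/g)\,z(e)$ to $\beta(e)$ for every edge inside $U$, and create no children.

Otherwise put $\sigma=g/(4K)$ and perform four steps.

**Block.** Set $\beta(e)=\infty$ for every edge inside $U$ with $z(e)>\sigma/(8R)$.

**Select layers.** For each integer $k$, layer $k$ is $\{v\in U:k\sigma\le\bar y_v<(k+1)\sigma\}$. Partition the layers into groups of $2K$ consecutive layers. Let $j=K$ if $R/h\le KM$, and $j=1$ otherwise. Select the $j$ lightest layers of each group, where an empty layer has weight zero.

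**Grow windows.** The function $D(u,v)=\mathbb E|y_u-y_v|$ is a pseudometric. In each selected layer, pick a remaining node $c$, and let $C_k$ be the set of remaining nodes within distance $4k\sigma$ of $c$. Take the least $k\ge0$ with $\omega(C_{k+1})\le2\omega(C_k)$. Call $C_{k+1}$ a *window* with center $c$ and *core* $C_k$. Remove the core and repeat until the layer is empty.

**Recurse.** For $A>0$, define
$$\phi_A^+(a)=\min\{\max\{a-A,0\},A\},\qquad \phi_A^-(a)=-\phi_A^+(-a).$$
For each window $W$ with center $c$, each sign, and each $A\in\{R/2,R/4,\dots,R/2^J\}$, create the child task
$$\bigl(W,\ y',\ A,\ \sigma/(8\lambda),\ h/j\bigr),\qquad y'_v=\phi_A^\pm(y_v-y_c).$$

The layers are what allow symmetric ball growing in a directed graph. Within a layer the mean label is almost constant, so a large expected movement of labels must include a large expected upward movement.

Lemmas 3 and 4 close a fraction of about $1/M$ of the gap to the correlated optimum. Theorem 3 follows by reweighting the lengths and repeating.

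## 6 Computing the Defense

**Theorem 4.** *Suppose the failure rates are rational, and let $|I|$ be the input length. An independent defense with success rate at most $\mathrm{COR}(b)$ can be computed in deterministic polynomial time with cost*

1. *$O(n^\varepsilon\log|I|)\cdot b$ on all attack graphs, for any fixed $\varepsilon>0$;*
2. *$O(\log n)\cdot b$ on attack graphs of any fixed tree width.*

Neither algorithm is given a correlated defense or constructs one. The first finds profiles by linear programming. The second optimizes penalties by dynamic programming.

## Appendix

### Proof of Lemma 1

Let $z(e)=\Pr[e\in S]$ and $\beta=(1+\gamma)z$. Consider an attack path with $a=L-\ell(P)>0$, so that $a\le\gamma$. By (1) and the union bound,
$$z(P)\ge1-e^{-a}\ge\frac a{1+a}\ge\frac a{1+\gamma}.$$
Hence $\beta(P)\ge a$. ∎

### Proof of Theorem 1

Put $N=(n-1)/2$ stages in series. Each stage has a blockable edge that never fails, and an unblockable two-edge bypass with success rate $1/2$.

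Block one of the $N$ blockable edges uniformly at random. A path using $k$ bypasses succeeds with probability $2^{-k}k/N\le1/(2N)$.

Against an independent defense, the attacker passes stage $i$ with probability $\max\{1-B_i,1/2\}\ge4^{-B_i}$. The success rate at cost $b'$ is therefore at least $4^{-b'}$. This is at most $1/(2N)$ only if $b'\ge\frac12\log_2(2N)$. ∎

### Proof of Lemma 2

We use induction from the leaves. Write $\theta=\theta(X,u,v,k_X)$.

Suppose $\ell(P)\ge\theta$. A sample from $\nu(X,u,v,k_X)$ has length at most $\ell(P)$. It meets $S$ with probability at most $|S\cap E_X|/k_X\le1/2$. The first branch of Walk therefore contributes at least $\frac14e^{-\ell(P)}$.

Suppose instead that $\ell(P)<\theta$. Then the cover at $X$ itself contributes at least $\kappa$ to $\beta_X(P)$. Cut $P$ at its visits to $X$, giving at most $q-1$ pieces.

Each piece is either an edge assigned to $X$ or a $Y$-path for a child $Y$. Indeed, the bags containing an interior vertex of a piece are connected and exclude $X$. Consecutive edges of the piece are thus assigned below the same child $Y$. The ends of the piece occur both in $X$ and in the subtree of $Y$, so they lie in $Y$.

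With probability at least $\frac12(7q)^{-q}$, Walk guesses these pieces and the correct parameters $k_Y$. For fixed $S$, its recursive calls are independent. By induction,
$$\mathrm{val}_S(X,u,v)\ge\tfrac12(7q)^{-q}\,4^{-q}\,e^{-\ell(P)-(\beta_X(P)-\kappa)}=\tfrac12e^{-\ell(P)-\beta_X(P)}.\qquad∎$$

### Proof of Theorem 2

Let $T_i$ be the sum of $k_X$ over the bags at depth $i$. We have $T_0\le8b$ and $k_Y\le4|S\cap E_Y|+k_X/4$. The sets $E_Y$ at one depth are disjoint, so $T_{i+1}\le8b+T_i/2$. Hence $T_i\le16b$, and each $\beta^S$ costs $O(\kappa q^2b\log n)$.

Let $\mu$ satisfy (1). The walk produced at the root from $s$ to $t$ has a distribution that does not depend on $S$. Every such walk $W$ contains an attack path. Therefore the expectation of $e^{-\ell(W)}\mathbf 1[W\cap S=\emptyset]$ over both $W$ and $S\sim\mu$ is at most $e^{-L}$.

Since $\Pr[|S|\le2b]\ge1/2$, some $S$ of size at most $2b$ has $\mathrm{val}_S(\mathrm{root},s,t)\le2e^{-L}$. By Lemma 2, $\beta^S$ reaches $L-\ln8$. Lemma 1, applied to $G-S$ with lengths $\ell+\beta^S$, closes the remaining gap at cost $(1+\ln8)b$. ∎

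### Proof of Lemma 3

Let $\mu$ satisfy (1), and put $z(e)=\Pr[e\in S]$. For a path $P$ starting at $s$, define the random variable
$$F_P=\max\bigl\{e^{-L},\ e^{-\ell(P)}\mathbf 1[P\cap S=\emptyset]\bigr\}.$$
Let $\mathcal K_v$ be the convex hull of the constant $e^{-L}$ and all $F_P$ with $P$ ending at $v$. Choose $Y_v\in\mathcal K_v$ to maximize $\mathbb E\ln Y_v$. Differentiating along the segment from $Y_v$ to $F$ gives
$$\mathbb E[F/Y_v]\le1\qquad\text{for all }F\in\mathcal K_v.\tag{3}$$

Put $\xi_v=-\ln Y_v\in[0,L]$. The trivial path gives $\xi_s=0$ almost surely. By (1), every member of $\mathcal K_t$ has mean at most $2e^{-L}$. Jensen's inequality then gives $\mathbb E\xi_t\ge L-\ln2$.

Now let $Q$ be a path from $u$ to $v$. For any path $P$ from $s$ to $u$, the concatenation of $P$ and $Q$ contains a path $P'$ from $s$ to $v$. Since lengths are nonnegative,
$$F_P\,e^{-\ell(Q)}\mathbf 1[Q\cap S=\emptyset]\le F_{P'}.$$
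The same inequality holds with the constant $e^{-L}$ in place of both $F_P$ and $F_{P'}$. Taking convex combinations, $Y_ue^{-\ell(Q)}\mathbf 1[Q\cap S=\emptyset]$ is bounded above by a member of $\mathcal K_v$. By (3),
$$\mathbb E\bigl[e^{\xi_v-\xi_u-\ell(Q)}\,\mathbf 1[Q\cap S=\emptyset]\bigr]\le1.$$
Markov's inequality and the union bound now give
$$\Pr[\xi_v-\xi_u>\ell(Q)+d\lambda]\le z(Q)+e^{-d\lambda}\le z(Q)+\tau.$$

Take $x_v=\lfloor\xi_v\rfloor$. Then (2) holds with $d\lambda+1=\eta-1$ in place of $\eta$. Also, $\mathbb Ex_t-\mathbb Ex_s\ge L-\ln2-1\ge L/2$. ∎

### Proof of Lemma 4

**Step 1: weights and radii.** Each selected layer is among the $K$ lightest of its $2K$ layers, so it has weight at most $\omega(U)/K$. Together the selected layers weigh at most $\frac j{2K}\omega(U)$. Cores are disjoint, and a window weighs at most twice its core. Hence
$$\sum_W\omega(W)\le\frac jK\,\omega(U).\tag{4}$$
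Ball growing starts at weight at least $b/n$ and doubles the weight until it stops. It therefore stops at some $k\le\log_2(2n)$, and every window has radius at most $4\sigma\log_2(4n)\le\lambda\sigma$.

**Step 2: invariants.** We claim that a task at depth $i$ satisfies:

- **(a)** $\omega(U)\le2b/K^i$ and $g=\frac L2(32K\lambda)^{-i}$.
- **(b)** $L_0\le R\le L$.
- **(c)** $K\Gamma^{d-i}\le R/h\le K^2M$.
- **(d)** $y$ is $(d+2-i)$-local and satisfies (2) for all $u,v\in U$.
- **(e)** $\Pr[y_u\ne y_v]\le\Lambda g/R$ for all $u,v\in U$.

Since $\omega(U)\ge b/n$ and $K^d>2n$, (a) implies $i<d$. Thus $y$ is at least 3-local, which justifies the triangle inequality for $D$.

The root satisfies all five invariants. Consider a child with parameters $R'=A$, $g'=\sigma/(8\lambda)$ and $h'=h/j$.

Step 1 gives (a). For (b), note that $R/(\Gamma K)\le A\le R$, and that the parent has $R\ge\Gamma KL_0$.

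For (c), if $j=K$ then $R'/h'$ lies between $(R/h)/\Gamma$ and $K^2M$. If $j=1$ then $R/h>KM$, so $R'/h'$ lies between $M/\Gamma$ and $R/h$.

For (d), the center uses up one unit of locality. The maps $\phi_A^\pm$ are nondecreasing and 1-Lipschitz. So for $a\ge0$, the event $y'_v-y'_u>a$ implies $y_v-y_u>a$.

For (e), Markov's inequality gives
$$\Pr[y'_v\ne0]\le\Pr[|y_v-y_c|>A]\le\lambda\sigma/A.$$
Thus $\Pr[y'_u\ne y'_v]\le2\lambda\sigma/A=\Lambda g'/R'$.

**Step 3: short paths gain little unless they are likely to be blocked.** Let $P$ be a path from $u$ to $v$ inside $U$ with $\ell(P)\le h$. Write $a_+=\max\{a,0\}$. By (d) and (e),
$$\mathbb E(y_v-y_u)_+\le\frac{\Lambda g}R(h+\eta)+R\tau+Rz(P).$$
By (b) and (c), both $h$ and $\eta$ are at most $R/(\Gamma K)$. The first term is therefore at most $g/(64K)$.

Both $32K\lambda$ and $128K$ are at most $\Gamma K\le2^\lambda$. Together with (a), $R\le L$ and $i<d$, this gives $R\tau\le g/(64K)$. Hence
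$$\mathbb E(y_v-y_u)_+\le\sigma/8+Rz(P).\tag{5}$$

**Step 4: correctness.** Let $\beta$ be the final penalty. Call a path *bad* for a task if it lies inside $U$, has gain at least $g$, and satisfies $\ell(P)+\beta(P)<h$.

In a base case, (5) shows that a bad path has $z(P)\ge g/(2R)$. Then $\beta(P)\ge h$, a contradiction.

Now let $P$ be bad for any other task. We find a subpath that is bad for a child.

*Choosing a layer.* No edge of $P$ was blocked. By (5), each of its edges $(u,v)$ has $\mathbb E(y_v-y_u)_+\le\sigma/4$.

A group of layers spans an interval of mean labels of length $g/2$, so $P$ crosses some group completely. For each layer $k$ of that group, take the first node of $P$ with mean at least $(k+1)\sigma$, and the last earlier node with mean at most $k\sigma$. The nodes strictly between these two form a subpath inside the layer with gain at least $\sigma/2$.

These subpaths are disjoint. So one of the $j$ selected layers contains such a subpath $Q$ with $\ell(Q)+\beta(Q)<h/j$. Every edge $(u,v)$ of $Q$ satisfies
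$$D(u,v)=2\,\mathbb E(y_v-y_u)_+-(\bar y_v-\bar y_u)\le2\sigma.$$

*Choosing a window.* Take the first core that meets $Q$, say at node $p$. Let $W$ be its window and $c$ its center. All nodes of $Q$ were still present when $W$ was grown. Define
$$m^+(v)=\mathbb E\max\{y_v-y_c,0\},\qquad m^-(v)=\mathbb E\min\{y_v-y_c,0\}.$$
Then $m^\pm(v)=\frac12\bigl(\bar y_v-\bar y_c\pm D(c,v)\bigr)$. We claim that $m^+$ or $m^-$ increases by at least $\sigma/4$ along some subpath $Q'$ of $Q$ inside $W$. There are three cases.

- $Q$ lies inside $W$. Then $m^++m^-$ increases by at least $\sigma/2$ along $Q$.
- $Q$ leaves $W$ after $p$. Follow $Q$ from $p$ until just before its first exit. The distance from $c$ rises by at least $2\sigma$, while the mean falls by at most $\sigma$. So $m^+$ increases by at least $\sigma/2$.
- $Q$ has a node outside $W$ before $p$. Follow $Q$ from just after the last such node to $p$. The distance from $c$ falls by at least $2\sigma$, while the mean falls by at most $\sigma$. So $m^-$ increases by at least $\sigma/2$.

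*Choosing a scale.* For $a\in[-R,R]$,
$$a_+=\min\{a_+,R/2^J\}+\sum_{r=1}^J\phi^+_{R/2^r}(a).$$
Put $a=y_v-y_c$. By (e), the first term has expectation between $0$ and $\Lambda g/(\Gamma K)=\sigma/32$. So if $m^+$ increases by $\sigma/4$ along $Q'$, the expectation of one of the other $J\le\lambda$ terms increases by at least $\sigma/(8\lambda)$. The argument for $m^-$ uses $\phi^-$ and is symmetric. In either case $Q'$ is bad for the corresponding child.

The recursion is finite, so no task has a bad path. Every attack path has gain at least $L/2$ at the root. Hence $\beta$ reaches $L/M$. It vanishes outside $E_b$ because $z$ does.

**Step 5: cost.** Give each task the potential $\Phi=\omega(U)h/g$. At the root, $\Phi\le4b/M$. By (4), the children of a task have total potential at most
$$2J\cdot\frac jK\omega(U)\cdot\frac hj\cdot\frac{32K\lambda}g\le64\lambda^2\Phi.$$
The sum of all potentials is thus $\lambda^{O(d)}b/M$.

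A base case adds cost at most $2R\Phi\le2\Gamma^2K^2\eta\Phi$. By (c), any other task blocks at most
$$\frac{8R}\sigma\,\omega(U)=32K\,\frac Rh\,\Phi\le32K^3M\Phi$$
edges. The total cost is $K^3\lambda^{O(d)}b$.

Finally, (4) and $\omega(U)\ge b/n$ show that depth $i$ has at most $2n(2\lambda)^i$ tasks. Each local distribution of a child is an explicit image of one of its parent's distributions. The running time is therefore polynomial for fixed $d$. ∎

### Proof of Theorem 3

Let $\mu$ satisfy (1). Since $\Pr[|S|\le2b]\ge1/2$, some set $S_0$ of size at most $2b$ has probability at least $2^{-|E|-1}$. By (1), every attack path avoiding $S_0$ has length at least $L-n^2$. Start with $\beta$ infinite on $S_0$ and zero elsewhere.

In each round, delete the edges of infinite penalty and compute distances under $\ell+\beta$. If $t$ is unreachable, we are done. Otherwise let $H=\mathrm{dist}(s,t)$ and $\gamma=L-H$. While $\gamma\ge L_0$, put
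$$\pi(v)=\min\{H,\mathrm{dist}(s,v)\},\qquad \ell'(u,v)=\ell(u,v)+\beta(u,v)+\pi(u)-\pi(v).$$
These lengths are nonnegative, and $\ell'(P)=\ell(P)+\beta(P)-H$ for every attack path. The reweighted instance is therefore $(b,\lfloor\gamma\rfloor)$-defensible.

Lemmas 3 and 4 give a penalty that reaches $\lfloor\gamma\rfloor/M\ge\gamma/(2M)$ under $\ell'$. Adding it to $\beta$ multiplies the gap $\gamma$ by at most $1-1/(2M)$.

The initial gap is at most $n^2$, so after $O(M\log n)$ rounds we have $\gamma<L_0$. Lemma 1 closes any remaining gap at cost at most $(1+L_0)b$. The total cost is
$$K^4\lambda^{O(d)}b=n^{4/d}(\log n)^{O(d)}\,b.$$
Taking $d=\lceil\sqrt{\log n/\log\log n}\,\rceil$ for large $n$ proves the theorem. ∎

### Proof of Theorem 4

**Discretization.** If at most $2b$ blockable edges separate $s$ from $t$, output such a cut. Otherwise the set $S_0$ above misses some attack path. Then $L^*=-\ln\mathrm{COR}(b)$ is at most $n^2+\sum_e\ell(e)$, which is polynomial in $|I|$.

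Let $\delta=1/(3n^3)$. Compute lengths $\tilde\ell$ that are multiples of $\delta$ and satisfy $\ell\le\tilde\ell\le\ell+2\delta$. For every multiple $L$ of $\delta$ up to the bound on $L^*$, run the appropriate procedure below. Keep the largest $L$ for which the output reaches $L$ under $\tilde\ell$ and meets the claimed cost bound. Both conditions can be checked in polynomial time.

The procedures succeed whenever $L\le L^*$. The retained penalty therefore reaches $L^*-2n\delta$ under $\ell$. Add $2n\delta$ to every blockable edge, at total cost at most $1\le b$. Attack paths with no blockable edge already have length at least $L^*$. The resulting penalty thus reaches $L^*$, and we output $B=\min\{1,\beta\}$.

**General graphs.** Fix $d>4/\varepsilon$, and run the loop in the proof of Theorem 3 starting from $\beta=0$. It needs $O(M\log|I|)$ rounds.

To find a profile in a round, round the current lengths $\ell'$ up to multiples of $1/n$. Impose (2) with these rounded lengths and with $\eta-1$ in place of $\eta$. Together with the other conditions of Definition 1, this is a linear program in $z$ and the local probabilities, with $|I|^{O(d)}$ variables.

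The program is feasible by Lemma 3. Rounding adds at most $1$ to any path length, so each solution is a profile for $\ell'$.

To separate the path constraints, compute the least value of $z(P)$ for every pair of ends and every bound on the rounded length up to the label range. Each is a shortest-path computation on pairs consisting of a node and the length used so far. The ellipsoid method therefore applies. The bit length of the coefficients does not grow from round to round.

For the final step, minimize $\sum_e\beta(e)$ subject to closing the remaining gap. This is a linear program with one potential per node [15], and Lemma 1 bounds its value. The total cost is
$$n^{4/d}(\log n)^{O(d)}\,b\log|I|=O(n^\varepsilon\log|I|)\cdot b.$$

**Fixed tree width.** Consider labelings $\pi:V\to\{0,\delta,\dots,L\}$ with $\pi(s)=0$ and $\pi(t)=L$. Put
$$\beta_\pi(u,v)=\bigl(\pi(v)-\pi(u)-\tilde\ell(u,v)\bigr)_+,$$
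and require $\beta_\pi=0$ outside $E_b$. Every such penalty reaches $L$. Its cost is a sum of terms that each involve two adjacent labels. Dynamic programming over a tree decomposition minimizes this cost in time $|I|^{O(w)}$.

For $L\le L^*$, the proof of Theorem 2 gives a penalty of cost $O(b\log n)$ that reaches $L$ under $\tilde\ell$. Round its finite values up to multiples of $\delta$, which adds at most $1$ to the cost. The resulting distances from $s$, truncated at $L$, form a feasible labeling of no greater cost. The dynamic program therefore meets the claimed bound. ∎
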